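\documentclass[10pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathbf{e}}
\newcommand{\ms}{\bar\sigma}
\DeclareMathOperator{\diag}{diag}
\numberwithin{equation}{section}

\title{The Exact Overlearning Threshold in Averaging-Learning Dynamics\\ on Time-Varying Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

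\begin{document}
\maketitle

\begin{abstract}
An agent who overreacts to the truth can be rescued by a network that changes in time. We determine exactly how far this goes in the ``Averaging plus Learning'' model. Each of $n\ge2$ agents has a constant learning rate, and the row-stochastic averaging matrices follow a schedule that may depend on the rates but not on the opinions. Over all choices of rates and schedules for which every initial opinion converges to the truth, the supremum of the largest rate is a number $r_n$ given by an explicit recursion: $r_2=2$, $r_3=(5+\sqrt5)/2$, and $r_n=\frac32n-0.9008\ldots+o(1)$. The supremum is approached by societies that reach the truth exactly in finite time. For undirected networks on a prescribed graph we give a necessary and sufficient condition for a convergent schedule to exist, which can be checked edge by edge. It assumes that two neighbours have distinct rates below $1$ and that, for each $R\ge2$, the agents with rate below $R$ form a connected set. On the complete graph, under the first of these assumptions, we also compute the best exponential rate over all undirected schedules.
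\end{abstract}

\tableofcontents

\section{Introduction}

Repeated averaging in the sense of DeGroot \cite{DeGroot} explains how a group comes to agree, but it gives the group no reason to be right. Popescu and Vaidya \cite{PV23} added private feedback from a ground truth $\ms$, a constant vector:
\begin{equation}\label{eq:model}
X_{t+1}=\underbrace{A_tX_t}_{\text{averaging}}+\underbrace{\E(\ms-X_t)}_{\text{learning}}.
\end{equation}
Here $A_t$ is row stochastic and $\E=\diag(\eps_1,\dots,\eps_n)\ge0$ holds the learning rates. In this paper the rates are constant in time and the network varies.

Small rates are well understood. Popescu, Syatriadi and Vaidya \cite{PSV} showed that a fixed network with $A-\E\ge0$ converges to the truth precisely when it is \emph{condensely anchored}, and they gave sufficient conditions for time-varying networks. Large rates behave differently. An agent with $\eps_i\ge2$ overshoots the truth by at least her current error, so she cannot converge alone. We call her an \emph{overlearner}. Two questions about large rates close the paper \cite{PSV}. Is there a sharp threshold beyond which one agent's rate forces instability? And what replaces condensed anchoring as a necessary and sufficient condition?

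Both questions were posed for fixed networks. There the symmetric threshold is $2$ \cite[Theorem A.2]{PSV}, the general threshold is at most of order $n2^n$ \cite[Theorem A.11]{PSV}, and \cite[Problem 2.20]{PSV} asks whether a rate of $3$ is always too large. We do not address that problem. We take up the two questions for time-varying networks, the other main setting of \cite{PSV}.

In this setting eigenvalues cannot certify instability, since a product of unstable matrices may be stable. The relevant quantity is the lower spectral radius \cite{Gurvits} of the family of all matrices $A-\E$. For general families it is uncomputable \cite{TB} and discontinuous \cite{BM}. For nonnegative matrices with independently chosen rows, switching brings no gain \cite{NP}, but the matrices $A-\E$ have entries of both signs. Time variation is known to help in pole assignment \cite{AW} and in finite-time averaging \cite{HSJ}. Here the only available control is a convex combination of current opinions, and we need to know exactly what it can do.

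\subsection{Summary of contributions}

One function governs the answers:
\begin{equation}\label{eq:lambda}
\lambda(a,b)=\frac{a+b}{2}+\sqrt{1+\frac{(a-b)^2}{4}}.
\end{equation}
Two agents with rates $a$ and $b$ who listen only to each other can amplify their errors at rate $\lambda(a,b)$. If this exceeds the growth rate $\eps_j-1$ of an isolated overlearner, they can build up an error large enough to cancel hers. They must then be rescued in turn by slower agents. Our main result is that no schedule supports a larger rate than such a ladder does.

\begin{itemize}
\item For \textbf{directed networks}, with no restriction on the schedule, the threshold for $n\ge2$ agents is exactly $r_n$, where $r_1=1$, $r_2=2$ and $r_{k+1}=1+\lambda(r_k,r_{k-1})$ (Theorem~\ref{thm:threshold}). It grows linearly in $n$, whereas a theorem of Kahan limits fixed networks to $O(\log n)$.
\item For \textbf{undirected networks} on a given graph satisfying the hypotheses (H1) and (H2) of Section~\ref{sec:undirected}, a convergent schedule exists if and only if every overlearner can be outgrown by a slower pair of neighbours (Theorem~\ref{thm:criterion}).
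\item On the \textbf{complete graph}, under (H1), the lower spectral radius over undirected schedules is either zero or an explicit geometric mean (Theorem~\ref{thm:rate}).
\end{itemize}

The main new step is Lemma~\ref{lem:cassini}. Its hypothesis has the form of Brauer's ovals of Cassini \cite{Brauer}, but its conclusion holds for arbitrary time-varying products. Two tools are adapted from smooth dynamics: indefinite quadratic forms and their volume estimates, as in Wojtkowski \cite{Woj}, and the averaging of adjacent Lyapunov exponents, as in Bochi and Viana \cite{BV} and Bochi and Morris \cite{BM}. We prove the versions we need.

Sections~\ref{sec:directed}, \ref{sec:undirected} and \ref{sec:rate} treat the three results in order.

\subsection{Notation and preliminaries}

We number the agents so that $\eps_1\le\dots\le\eps_n$, put $m_i=\eps_i-1$, and say that one agent is \emph{slower} than another if her rate is strictly smaller. The standard basis vectors are $\e_i$, the spectral radius is $\rho$, and $\succeq$ is the positive semidefinite order. A prime on a time-dependent quantity denotes its value one step later.

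It is convenient to remove the alternating sign of the errors. With $w_t=(-1)^t(X_t-\ms)$, Equation~\eqref{eq:model} becomes $w_{t+1}=M_tw_t$, where $M_t=\E-A_t$. In coordinates,
\begin{equation}\label{eq:coord}
w'(i)=\eps_iw(i)-c_i,\qquad \min_l w(l)\le c_i\le\max_l w(l).
\end{equation}
In particular,
\begin{equation}\label{eq:extreme}
w(i)=\max_lw(l)\implies w'(i)\ge m_iw(i),\qquad
w(i)=\min_lw(l)\implies w'(i)\le m_iw(i).
\end{equation}

A \textbf{schedule} is a sequence $(A_t)$ of row-stochastic matrices. A \textbf{product} of length $T\ge0$ is a matrix $M_{T-1}\cdots M_0$.

\begin{definition}
The matrix $\E$ is \textbf{stabilizable} if there is one schedule under which $X_t\to\ms$ for every $X_0$.
\end{definition}

Equivalently, some product has norm less than $1$, since such a product can be repeated. Stabilizability is therefore an open condition on $\E$. If some product is zero, then all agents reach the truth exactly, in a number of steps independent of $X_0$.

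An agent $i$ is \textbf{isolated} at a step if she listens only to herself and nobody else listens to her. Her coordinate is then multiplied by $m_i$. For $s\in[0,1]$, the step in which $k$ and $l$ give each other weight $s$, keep the rest for themselves, and all other agents are isolated has matrix
\[
M_{kl}(s)=\diag(m_1,\dots,m_n)+s(\e_k-\e_l)(\e_k-\e_l)^\top .
\]
The number $\lambda(a,b)$ is the largest eigenvalue of $\left(\begin{smallmatrix}a&-1\\-1&b\end{smallmatrix}\right)$, which is the nontrivial block of $M_{kl}(1)$ when the two rates are $a$ and $b$. It is increasing in both arguments, and for $a,b\ge0$,
\[
\lambda(a+c,b+c)=\lambda(a,b)+c,\qquad \max(a,b)<\lambda(a,b)\le\max(a,b)+1,\qquad\lambda(a,b)\ge1.
\]
If $\mu>\lambda(a,b)$, then $(\mu-a)(\mu-b)>1$.

We use one classical fact. A matrix with nonpositive off-diagonal entries and positive row-sums has a nonnegative inverse, and by Ostrowski's inequality \cite{Ostrowski} its determinant is at least the product of its row-sums.

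\section{Directed networks and the threshold}\label{sec:directed}

Define
\begin{equation}\label{eq:r}
r_1=1,\qquad r_2=2,\qquad r_{k+1}=1+\lambda(r_k,r_{k-1}).
\end{equation}
Thus $r_3=(5+\sqrt5)/2=3.618\ldots$, $r_4=5.095\ldots$ and $r_5=6.599\ldots$. The gaps $g_k=r_{k+1}-r_k$ satisfy $g_{k+1}=\psi(g_k)$, where $\psi(g)=1+\sqrt{1+g^2/4}-g/2$. On $[0,\infty)$ this map is decreasing and $\frac12$-Lipschitz, with fixed point $3/2$. Hence
\[
r_n=\tfrac32n-0.9008\ldots+O(2^{-n}).
\]
The interval $[1.47,1.62]$ contains $g_2$ and is mapped into itself by $\psi$, so
\begin{equation}\label{eq:gaps}
r_{k+1}-r_k\ge1.47\qquad\text{for all }k\ge2.
\end{equation}

\begin{theorem}[Overlearning threshold]\label{thm:threshold}
Let $n\ge2$.
\begin{enumerate}[label=(\roman*)]
\item If $\E$ is stabilizable, then $\max_i\eps_i<r_n$.
\item For every $R\in(1,r_n)$ there is an $\E$ with $\max_i\eps_i=R$ for which some product is zero.
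\end{enumerate}
\end{theorem}

\subsection{Reaching the truth below the threshold}

The first lemma is the rescue described in the introduction.

\begin{lemma}\label{lem:rescue}
Let $j,k,l$ be distinct agents with $0<m_j<\lambda(\eps_k,\eps_l)$. There is a product $H$ with $H(j,j)=0$, and another with $H(j,j)<0$. Both use only symmetric steps in which all agents other than $j,k,l$ are isolated.
\end{lemma}

\begin{proof}
Write $\lambda=\lambda(\eps_k,\eps_l)$ and $\lambda_-=\eps_k+\eps_l-\lambda\in[-\lambda,\lambda)$. We have $M_{jk}(1)\e_j=\eps_j\e_j-\e_k$. For odd $T$, the vector $w=M_{kl}(1)^TM_{jk}(1)\e_j$ therefore satisfies
\[
w(j)=\eps_jm_j^T,\qquad w(l)=\frac{\lambda^T-\lambda_-^T}{\lambda-\lambda_-}\ge\frac{\lambda^{T-1}}2 .
\]
After one more step $M_{jl}(s)$, the $j$-th coordinate is $(m_j+s)w(j)-sw(l)$. This is positive at $s=0$. For large $T$ it is negative at $s=1$, and so it vanishes for some $s$ in between.
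\end{proof}

The bottom of the ladder needs a separate argument.

\begin{lemma}\label{lem:pair}
Two agents with rates $a$ and $1+a$, where $0<a<1$, admit a zero product.
\end{lemma}

\begin{proof}
Write $w=(u,p)$. Agent 2 listens only to herself unless stated otherwise. If agent 1 gives weight $1-a$ to agent 2, the step is $K=\left(\begin{smallmatrix}0&a-1\\0&a\end{smallmatrix}\right)$. Its range is spanned by $(a-1,a)$ and its kernel is $\{p=0\}$. It suffices to steer $(a-1,a)$ into this kernel.

If agent 1 listens only to agent 2, then $(u,p)\mapsto(au-p,ap)$, so $u/p$ decreases by $1/a$. Repeat this many times and then take one step with $A=I$, which multiplies $u/p$ by $(a-1)/a<0$. In this way we reach $u/p\ge1+a$. Now let agent 2 give weight $s=a/(u/p-1)\in(0,1]$ to agent 1. Then $p'=ap+s(p-u)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(ii)]
For $a\in(0,1)$ put $f_1=a$, $f_2=1+a$ and $f_{k+1}=a+\lambda(f_k,f_{k-1})$. This sequence is increasing, and $f_n\to r_n$ as $a\to1$. If $R<2$, take $a=R-1$. Otherwise take $a$ so close to $1$ that $f_n\ge R$. Set $\eps_k=\min(f_k,R)$. Then $\eps_1=a$, $\eps_2=1+a$, $\eps_n=R$, and
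\[
0<m_j<\lambda(\eps_{j-1},\eps_{j-2})\qquad(3\le j\le n).
\]
We show by induction that the agents $1,\dots,j$ admit a zero product. Lemma~\ref{lem:pair} is the case $j=2$. For $j\ge3$, run a zero product of the agents $1,\dots,j-1$ with $j$ isolated. On $\R^j$ this gives a multiple $Z$ of $\e_j\e_j^\top$. Lemma~\ref{lem:rescue} gives a product $H$ with $H(j,j)=0$, and then $ZHZ=0$.
\end{proof}

\subsection{Three obstructions to convergence}

The first obstruction concerns the two slowest agents. It comes from the growth of volume.

\begin{lemma}\label{lem:bottom}
Let $n\ge2$, and suppose that $\eps_1>1$ or $\eps_2\ge2$. If $\E$ is stabilizable, then $m_2m_3\cdots m_n<1$.
\end{lemma}

\begin{proof}
Let $U=\{2,\dots,n\}$, so that $m_i>0$ on $U$, and fix any schedule. Along a trajectory put
\[
u=w(1),\qquad P=\max\{0,\max_{i\in U}w(i)\},\qquad N=\max\{0,-\min_{i\in U}w(i)\}.
\]
We claim that if $u=0$ initially, then at all times
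\begin{equation}\label{eq:bottom}
N=0\implies u\le P.
\end{equation}

Suppose first that $\eps_1\ge1$. We show by induction that $u>0$ implies $N>0$. Let $u'>0$. If $u>0$, then $N>0$. If $u\le0$, then $c_1<\eps_1u\le u$. In both cases the minimum of $w$ is negative and is attained in $U$. Thus $N'>0$ by \eqref{eq:extreme}.

Suppose next that $\eps_1<1$, so that $m_i\ge1$ on $U$. With $\delta=1-\eps_1$, we show by induction that
\[
-\max(N,P/\delta)\le u\le\max(P,N/\delta).
\]
By the symmetry $w\mapsto-w$ it is enough to derive the upper bound for $u'$. By \eqref{eq:extreme}, $u\le P$ implies $P'\ge P$, and $u\ge-N$ implies $N'\ge N$. If $u\ge-N$, then $u'\le\eps_1u+N\le\max(u,N/\delta)$. This is at most $N'/\delta$ unless $u>N/\delta$, in which case it equals $u\le P\le P'$. If $u<-N$, then $u$ is the minimum of $w$ and $-u\le P/\delta$, so $u'\le-\delta u\le P\le P'$. This proves \eqref{eq:bottom}.

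Let $F_t$ and $f_t$ be the $U\times U$ and $\{1\}\times U$ blocks of $M_{t-1}\cdots M_0$. Thus $F_0=I$. Assume that $\det F_t>0$ and put $\xi=f_tF_t^{-1}$. The trajectory that starts at $(0,F_t^{-1}z)$ is at $(\xi z,z)$ at time $t$. By \eqref{eq:bottom}, $\xi z\le\max_iz(i)$ for every $z\ge0$.

Let $D$ be the $U\times U$ block of $M_t$ and let $b=(A_t(i,1))_{i\in U}$. Then $F_{t+1}=(D-b\xi)F_t$. The matrix $D$ has nonpositive off-diagonal entries and positive row-sums, so $\det D>0$ and $z=D^{-1}b\ge0$. If $z(q)$ is the largest entry of $z$, then
\[
\det(D-b\xi)=(1-\xi z)\det D\ \ge\ (1-z(q))\det D=\det(D-b\,\e_q^\top)\ \ge\ \prod_{i\in U}m_i .
\]
The last step is Ostrowski's inequality, as $D-b\,\e_q^\top$ has nonpositive off-diagonal entries and row-sums $m_i$. By induction $\det F_t\ge(m_2\cdots m_n)^t$. Convergence requires $F_t\to0$, and the lemma follows.
\end{proof}

The other two obstructions concern gaps between consecutive rates.

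\begin{lemma}\label{lem:two}
If $\eps_{k+1}-\eps_k\ge2$ for some $k$, then $\E$ is not stabilizable.
\end{lemma}

\begin{proof}
Suppose that $\norm{w}_\infty$ is attained by an agent $i>k$. Then $|w'(i)|\ge(\eps_{k+1}-1)\norm w_\infty$, while $|w'(l)|\le(\eps_k+1)\norm w_\infty$ for $l\le k$. Hence $\norm{w'}_\infty$ is again attained by an agent above $k$, and $\norm{w'}_\infty\ge\norm w_\infty$. Start from $w_0=\e_n$.
\end{proof}

For gaps below $2$ the largest error can pass to a slower agent, and this argument fails. The next lemma uses the signs of the errors as well as their sizes.

\begin{lemma}\label{lem:cassini}
Let $2\le k<n$ and $j=k+1$. Put $\mu=\eps_j-1$ and $\delta=\mu-\eps_k$. Suppose that $\mu\ge2$, that $0<\delta<1$, and that
\begin{equation}\label{eq:cassini}
\delta\,|\mu-\eps_i|>1\qquad\text{for all }i\notin\{k,j\}.
\end{equation}
Then no schedule drives $w_0=\e_j$ to zero.
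\end{lemma}

\begin{proof}
Suppose that one does. Let $x_t=C\mu^{-t}w_t$, and write $p=x(j)$ and $u=x(k)$. Since $x_t\to0$, there is a last time $t^*$ at which $|p|$ is maximal. Choose $C\ne0$ so that $p=1$ at time $t^*$. By \eqref{eq:coord},
\[
\mu x'(i)=\eps_ix(i)-c_i,
\]
where $c_i$ is now a convex combination of the coordinates of $x$.

\emph{Step 1 (only agent $k$ can exceed $1$ in size).}
Let $s_i=\max_t|x_t(i)|$ and $s=\max_is_i$. For $i<k$ we have $x_0(i)=0$, so $\mu s_i\le\eps_is_i+s$. For $i>j$ we have $\eps_is_i\le\mu s_i+s$. In both cases \eqref{eq:cassini} gives $s_i<\delta s$.

Suppose that $s>1/\delta$. Then also $s_j=1<\delta s$, and so $s_k=s$. Since $x_0(k)=0$ and $\eps_k>1\ge A_t(k,k)$,
\[
\mu s_k\le\eps_ks_k+\max_{i\ne k}s_i<(\eps_k+\delta)s=\mu s,
\]
a contradiction. Hence $s\le1/\delta$, and $|x_t(i)|\le1$ for all $t$ and all $i\ne k$. At time $t^*$ we have $\mu p'=\mu+1-c_j$ and $p'<1$, so $c_j>1$. Therefore
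\begin{equation}\label{eq:ustar}
u>1\quad\text{at time }t^*.
\end{equation}

\emph{Step 2 (an invariant alternative).}
Put
\[
V=\max\{\delta,\max_{i<k}(-x(i))\},\qquad N=\max_{i\ge j}(-x(i)).
\]
Then $\delta\le V\le1$ and $N\le1$. For $i<k$ we have $0\le\eps_i<\mu-1/\delta$. It follows that
\begin{equation}\label{eq:Vu}
\mu V'\le(\mu-1/\delta)V+\max(1,u),\qquad
\mu u'\le(\mu-\delta)u+\max(V,N,-u).
\end{equation}
The first bound also holds when $V'=\delta$, because its right side is at least $\mu\delta$. We claim that at every time at least one of the following holds:
\[
\text{(I)}\quad(1-\delta)u+V\le1,\qquad\qquad\text{(II)}\quad N\ge\max(V,\delta u).
\]
Note that (I) implies $u\le1$, and that (I) holds at time $0$. For the induction there are three cases.

\begin{enumerate}[label=(\alph*)]
\item Suppose that $-u\ge\max(V,N)$. Then $\mu u'\le(\mu-\delta-1)u\le0$. Since $V'\le1$, (I) holds at the next time.

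\item Suppose that $N\ge\max(V,-u)$. Either (I) or (II) gives $\max(1,u)\le N/\delta$. By \eqref{eq:Vu}, $V'\le N$ and $\delta u'\le N$. The minimum of $x$ is held by an agent $i\ge j$, so $N'\ge N$ by \eqref{eq:extreme}. Thus (II) holds at the next time.

\item Suppose that $V>\max(N,-u)$. Then (II) fails, so (I) holds and $u\le1$. By \eqref{eq:Vu} and $V\ge\delta$,
\[
\mu\big((1-\delta)u'+V'\big)\le(\mu-\delta)\big((1-\delta)u+V\big)+(1-1/\delta)V+1\le\mu .
\]
Thus (I) holds at the next time.
\end{enumerate}

\emph{Step 3 (a faster agent escapes).}
By \eqref{eq:ustar}, (II) holds at time $t^*$. Put $\theta=(N-\delta)/(1-\delta)$, which lies in $[0,1]$ whenever (II) holds. We claim that for all $t\ge t^*$,
\begin{equation}\label{eq:escape}
\text{(II) holds},\qquad p\ge1-\theta,\qquad u\ge1-(1+\delta)\theta .
\end{equation}
This is true at $t^*$. Assume it at time $t$. Then $p\ge0$ and $-u\le\delta\le N$, so case (b) applies and (II) persists. The minimum $-N<0$ is held by an agent $i>j$, which is already a contradiction if $j=n$. For this agent \eqref{eq:cassini} gives $m_i>\mu+(1-\delta)/\delta$. By \eqref{eq:extreme},
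\begin{equation}\label{eq:theta}
\mu(\theta'-\theta)\ge N/\delta\ge1 .
\end{equation}
Every coordinate of $x$ is at most $N/\delta$. Hence
\[
\mu(p'-p)=p-c_j\ge-N/\delta,\qquad \mu(u'-u)=-\delta u-c_k\ge-(1+\delta)N/\delta .
\]
Together with \eqref{eq:theta}, these give \eqref{eq:escape} at time $t+1$. So $\theta$ stays in $[0,1]$ while increasing by at least $1/\mu$ at every step, which is impossible.
\end{proof}

\subsection{No schedule passes the threshold}

Lemma~\ref{lem:cassini} does not exclude one unusually large gap if the next gap is small. We show that such a pair of gaps never pays.

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(i)]
Since stabilizability is open, it suffices to prove $\eps_n\le r_n$. Lemma~\ref{lem:bottom} gives $\eps_2<2$, which settles $n=2$. Let $n\ge3$, and call an index $k\in\{2,\dots,n\}$ \emph{good} if
\[
\eps_k\le r_k\qquad\text{and}\qquad\lambda(\eps_k,\eps_{k-1})\le r_{k+1}-1 .
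\]

A good index exists. If $\eps_1\le1$, then $2$ is good by monotonicity of $\lambda$. If $\eps_2\le1.6$, then $\lambda(\eps_2,\eps_1)\le2.6<r_3-1$, and again $2$ is good. Otherwise $\eps_1>1$ and $m_2>0.6$. Since the $m_i$ are increasing, Lemma~\ref{lem:bottom} gives $m_2m_3<1$. Hence $\eps_3<1+1/0.6<r_3$, and $3$ is good.

Let $k$ be the largest good index, and suppose that $k<n$. If $\eps_{k+1}\le r_{k+1}$, then $k+1$ would be good. So $\mu=\eps_{k+1}-1$ satisfies
\[
\mu>r_{k+1}-1\ge\lambda(\eps_k,\eps_{k-1}),\qquad\mu>2 .
\]
Put $\delta=\mu-\eps_k$. Then $\delta>0.47$ by \eqref{eq:gaps}, $\delta<1$ by Lemma~\ref{lem:two}, and $\delta(\mu-\eps_i)>1$ for all $i<k$. By Lemma~\ref{lem:cassini}, condition \eqref{eq:cassini} must fail for some $i>k+1$. Hence $k+2\le n$ and
\[
\eps_{k+2}\le\mu+1/\delta=\eps_k+\delta+1/\delta\le r_k+2.6\le r_{k+2}.
\]
Also $\eps_{k+1}\le r_k+2$, so by \eqref{eq:gaps},
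\[
\lambda(\eps_{k+2},\eps_{k+1})\le r_k+\lambda(2.6,\,2)<r_k+3.35<r_k+3\cdot1.47-1\le r_{k+3}-1 .
\]
Thus $k+2$ is good, a contradiction. Therefore $n$ is good.
\end{proof}

\begin{remark}[Comparison with fixed networks]
Kahan \cite{Kahan} proved that the eigenvalues of a Hermitian matrix $H$ of size $n$ and of any matrix $H+E$ can be matched to within $(\log_2n+2.038)\norm E_2$. Suppose that $\rho(A-\E)<1$. By openness we may take $A$ positive, with stationary distribution $\pi$. Conjugation by $\diag(\pi)^{1/2}$ fixes $\E$ and turns $A$ into a matrix of spectral norm $1$. Hence $\max_i\eps_i<\log_2n+3.038$. A fixed network thus needs at least exponentially many agents to absorb a rate $R$, while a time-varying one needs $2R/3+O(1)$.
\end{remark}

\begin{remark}[Robustness]
Repeat a zero product periodically. Sufficiently small changes in the weights and rates preserve exponential convergence. Under additive noise the error eventually depends only on the noise of the last two periods, so it vanishes when the noise does. The schedules we construct are long and have large transients, and we make no claim about their efficiency.
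\end{remark}

\section{Undirected networks and the covering property}\label{sec:undirected}

We now fix an undirected graph $G$ on the agents. In this section and the next, every $A_t$ is \emph{symmetric}, and its nonzero off-diagonal entries lie on edges of $G$. Schedules and products are understood accordingly. The transpose of a product is again a product, and the products of a given length form a connected set. If there is an overlearner, then every single step has $\rho(A_t-\E)\ge1$ \cite[Theorem A.2]{PSV}.

\begin{definition}
An overlearner $j$ is \textbf{covered} if $G$ has an edge $\{k,l\}$ with
\[
\max(\eps_k,\eps_l)<\eps_j<1+\lambda(\eps_k,\eps_l).
\]
The edge need not be close to $j$ in the graph.
\end{definition}

We work under two hypotheses.
\begin{enumerate}
\item[(H1)] Some edge of $G$ joins two agents with distinct rates, both less than $1$.
\item[(H2)] For every $R\ge2$, the agents with rate less than $R$ induce a connected subgraph of $G$.
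\end{enumerate}
For example, (H1) holds if a learner with rate in $(0,1)$ has a neighbour who does not learn. On the complete graph (H2) is automatic.

\begin{theorem}\label{thm:criterion}
Assume (H1) and (H2). The following are equivalent:
\begin{enumerate}[label=(\arabic*)]
\item Every overlearner is covered.
\item Some schedule on $G$ brings every $X_0$ exactly to $\ms$ in finite time.
\item Some schedule on $G$ gives $X_t\to\ms$ for every $X_0$.
\item For every $X_0$ there is a schedule on $G$, possibly depending on $X_0$, that gives $X_t\to\ms$.
\end{enumerate}
\end{theorem}

Clearly $(2)\implies(3)\implies(4)$. The next two subsections prove $(4)\implies(1)$ and $(1)\implies(2)$.

\subsection{The case where some overlearner is not covered}

\begin{proposition}\label{prop:cone}
Assume (H1) and (H2), and let $j$ be an overlearner who is not covered. Put $\mu=\eps_j-1\ge1$, let $U=\{i:\eps_i\ge\eps_j\}$, and let $S$ be its complement. Let $J$ be the diagonal matrix with entries $1$ on $U$ and $-1$ on $S$. Then for every step $M=\E-A$, the matrix $N=M-\mu J$ and its $S\times S$ block satisfy
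\begin{equation}\label{eq:N}
N\succeq\diag(m_i-\mu)_{i\in U}\oplus0_S\succeq0,\qquad N_{SS}\preceq2\mu I,
\end{equation}
and consequently
\begin{equation}\label{eq:cone}
MJM\succeq\mu^2J.
\end{equation}
\end{proposition}

\begin{proof}
Since $I-A\succeq0$, we have $M\succeq\diag(m_1,\dots,m_n)$. As $m_i+\mu\ge0$ on $S$, the first part of \eqref{eq:N} follows.

Every edge $\{k,l\}$ inside $S$ has $\lambda(\eps_k,\eps_l)\le\mu$. By (H1) and (H2), every agent of $S$ lies on such an edge, so $\eps_i<\mu$ on $S$. For $x$ supported on $S$, using that the row-sums of $A$ equal $1$,
\[
x^\top(\mu I-M)x\ \ge\sum_{\{k,l\}\subseteq S,\ k\ne l}A(k,l)\Big[(\mu-\eps_k)x(k)^2+2x(k)x(l)+(\mu-\eps_l)x(l)^2\Big]\ \ge0 .
\]
Hence $N_{SS}=M_{SS}+\mu I\preceq2\mu I$.

Let $\Pi$ be the coordinate projection onto $S$. Then $\norm{\Pi N^{1/2}}_2^2=\norm{N_{SS}}_2\le2\mu$, so $N\Pi N\preceq2\mu N$. Since $J\succeq-\Pi$,
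\[
MJM-\mu^2J=NJN+2\mu N\succeq2\mu N-N\Pi N\succeq0.\qedhere
\]
\end{proof}

By \eqref{eq:cone}, $\norm{w_t}_2^2\ge w_t^\top Jw_t\ge\mu^{2t}\,w_0^\top Jw_0$ under every schedule. No initial error in the open cone $w_0^\top Jw_0>0$ can be driven to zero. This proves $(4)\implies(1)$.

\subsection{The case where every overlearner is covered}

An overlearner may have only one slower neighbour, so Lemma~\ref{lem:rescue} is not available. The slower agents must be able to deliver an error of either sign to that neighbour. In this subsection, $S$ is a connected set of agents containing the edge in (H1), and a product \emph{on $S$} uses only the agents and edges in $S$.

\begin{lemma}\label{lem:irred}
For all nonzero $x,y\in\R^S$ there is a product $H$ on $S$ with $y^\top Hx\ne0$.
\end{lemma}

\begin{proof}
Let $W\ne0$ be the span of all the vectors $Hx$. Both $W$ and $W^\perp$ are invariant under every step. They are therefore invariant under $\diag(m_i)$ and under $dd^\top$, for each edge vector $d=\e_k-\e_l$. So each edge vector lies in $W$ or in $W^\perp$. Adjacent edges have non-orthogonal vectors, so all edge vectors lie in the same one of the two spaces. The other is then contained in $\R\mathbf1$. It must be zero, because the rates are not all equal and so $\mathbf1$ is not an eigenvector of $\diag(m_i)$. Hence $W^\perp=0$.
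\end{proof}

Call $S$ \textbf{tame} if the products on $S$ include the zero matrix and a matrix $K\ne0$ with $K^2=-cK$ for some $c>0$. If $S$ is tame, the product in Lemma~\ref{lem:irred} can be chosen so that
\begin{equation}\label{eq:sign}
y^\top Hx<0 .
\end{equation}
Indeed, two applications of the lemma give $y^\top H_2KH_1x\ne0$, and replacing $K$ by $K^2$ reverses the sign.

\begin{lemma}\label{lem:base}
The pair of agents in (H1) is tame.
\end{lemma}

\begin{proof}
Let their rates be $1-\alpha$ and $1-\beta$, and let $M(s)$ be the step with weight $s$. With $x=(\alpha,\beta)^\top$,
\[
K=M\Big(\frac{\alpha\beta}{\alpha+\beta}\Big)=-\frac{xx^\top}{\alpha+\beta}
\]
has the required form. It remains to find a product $H$ with $x^\top Hx=0$, for then $KHK=0$.

The matrix $M(1)$ has positive trace, so its largest eigenvalue is positive and strictly dominant. Let $v$ be a corresponding eigenvector, and choose a product $H_1$ with $v^\top H_1x\ne0$. For large odd $T$, the product $H=H_1^\top M(1)^TH_1$ has odd length and $x^\top Hx>0$. The power of $M(0)=\diag(-\alpha,-\beta)$ of the same length gives a negative value. By connectedness, some product of this length gives zero.
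\end{proof}

\begin{lemma}\label{lem:extend}
Let $S$ be tame, and let $j\notin S$ have a neighbour $i\in S$. If $m_j<\lambda(\eps_k,\eps_l)$ for some edge $\{k,l\}$ in $S$, then $S\cup\{j\}$ is tame.
\end{lemma}

\begin{proof}
If $m_j=0$, run the two products on $S$ with $j$ isolated. Suppose that $m_j\ne0$. A zero product on $S$ of even length, run with $j$ isolated, is a positive multiple $Z$ of $\e_j\e_j^\top$. By considering $ZFZ$, it suffices to find a product $F$ with $F(j,j)=0$ and another with $F(j,j)<0$. If $m_j<0$, take $M_{ij}(-m_j)$ and $M_{ij}(0)$.

Let $m_j>0$. The step $M_*=M_{kl}(1)$ on $S$ has spectral radius $\rho_*>m_j$, and $(M_*/\rho_*)^{2q}$ tends to a nonzero projection $\Pi$ as $q\to\infty$. By Lemma~\ref{lem:irred} and \eqref{eq:sign}, there are products $H_1,H_2$ on $S$ with $\e_i^\top H_2\Pi H_1\e_i<0$. Let $H=H_2M_*^{2q}H_1$, whose length is $T=2q+O(1)$, and put
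\[
F=M_{ij}(1)\,(H\oplus m_j^T)\,M_{ij}(1).
\]
Then $F(j,j)=\eps_j^2m_j^T+H(i,i)$, which is negative for large $q$. Isolating everybody for the same number of steps gives a positive $(j,j)$ entry. By connectedness, some product gives zero.
\end{proof}

\begin{proof}[Proof of $(1)\implies(2)$ in Theorem~\ref{thm:criterion}]
Start with the tame pair of Lemma~\ref{lem:base}. Add the other agents with rate less than $2$, and then the overlearners in increasing order of rate. By (H2), this can be done so that each new agent has a neighbour among those already added. Lemma~\ref{lem:extend} applies each time. For an agent with rate less than $2$ we have $m_j<1$, so any edge will do. For an overlearner, the covering edge has already been added. Hence the set of all agents is tame.
\end{proof}

\subsection{Examples}

The value $3$ proposed in \cite{PSV} is the exact time-varying threshold for a lone overlearner among agents with rates at most $1$.

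\begin{corollary}
Let $n\ge3$ and consider rates with $\eps_{n-1}\le1$. If $\eps_n\ge3$, then no schedule, directed or not, gives convergence from every $X_0$. For every $\eps_n\in[2,3)$, the other rates can be chosen so that an undirected schedule reaches the truth in finite time.
\end{corollary}

\begin{proof}
The first claim is Lemma~\ref{lem:two}. For the second, take the other rates distinct and just below $1$. Since $\lambda(1,1)=2$, Theorem~\ref{thm:criterion} applies on the complete graph.
\end{proof}

\begin{example}
Let $G$ be the path $1,2,\dots,n$ with $n\ge4$. Put $\eps_1=0$ and $\eps_i=\frac12+(i-2)g$ for $i\ge2$, where $g>0$. Since $g<\psi(g)$ exactly when $g<3/2$, a convergent schedule exists if and only if $g<3/2$. Undirected schedules on a path therefore come within an additive constant of $r_n$.
\end{example}

\begin{example}
Neither hypothesis can simply be dropped. On the triangle with rates $1.9,\,1.9,\,3$, the overlearner is covered, but Lemma~\ref{lem:bottom} rules out (3). For (H2), take a path whose rates, in path order, are $2.5,\,2.5,\,4,\,0.9,\,0.8$. All three overlearners are covered. With coordinates in path order, however, every step preserves the conditions
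\[
w(1)\ge0\ge w(2),\qquad w(3)\ge\max(|w(4)|,|w(5)|),
\]
and under them $w'(3)\ge3w(3)$.
\end{example}

\section{The optimal rate}\label{sec:rate}

Let $G$ be the complete graph. The best exponential rate of an undirected schedule is the lower spectral radius
\[
\check\rho(\E)=\inf\big\{\norm{\Phi}_2^{1/T}:\ \Phi\text{ is a product of length }T\ge1\big\}.
\]

\begin{theorem}\label{thm:rate}
Let $G$ be complete and assume (H1). If every overlearner is covered, then $\check\rho(\E)=0$. Otherwise let $R$ be the largest rate of an uncovered overlearner, and let $U=\{i:\eps_i\ge R\}$. Then
\[
\check\rho(\E)=\prod_{i\in U}(\eps_i-1)^{1/|U|}.
\]
\end{theorem}

For example, the rates $0,\frac12,3,4$ give $\check\rho=\sqrt6$, although every single step has spectral radius at least $3$.

The first claim is part of Theorem~\ref{thm:criterion}. For the second, put $d=|U|$ and $\mu=R-1$, let $\gamma$ be the geometric mean in the statement, and take $S$ and $J$ from Proposition~\ref{prop:cone}.

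\subsection{The lower bound}

\begin{lemma}\label{lem:volume}
If $W$ is an $n\times d$ matrix with $W^\top JW\succ0$, then every step $M$ satisfies
\[
\det(W^\top MJMW)\ge\gamma^{2d}\det(W^\top JW).
\]
\end{lemma}

\begin{proof}
We use only \eqref{eq:N} and its consequence \eqref{eq:cone}. Replacing $N$ by $(1-\eta)N+\eta I$ and each $m_i-\mu$ by $(1-\eta)(m_i-\mu)$, and letting $\eta\to0$ at the end, we may assume that $N\succ0$. Diagonalize the two forms simultaneously: $Z^\top JZ=J$ and $Z^\top NZ=\diag(\nu_i)$ with $\nu_i>0$. Then also $ZJZ^\top=J$. Hence $Z^\top MJMZ$ is diagonal, with entries $(\mu+\nu_i)^2$ on $U$ and $-(\mu-\nu_i)^2$ on $S$. By \eqref{eq:cone}, the latter are at least $-\mu^2$.

List $U$ first and put $\Delta=\diag(\mu+\nu_i)_{i\in U}\succeq\mu I$. After a change of basis of its columns, $W=Z\binom{I}{Y}$ with $\norm Y_2<1$. Then
\[
\det(W^\top MJMW)\ge\det(\Delta^2-\mu^2Y^\top Y)=(\det\Delta)^2\det(I-\mu^2Y\Delta^{-2}Y^\top)\ge(\det\Delta)^2\det(I-YY^\top),
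\]
and $\det(I-YY^\top)=\det(W^\top JW)$.

It remains to show that $\det\Delta\ge\gamma^d$. For $x>0$, the matrix $N-xJ$ has exactly $\#\{i\in U:\nu_i<x\}$ negative eigenvalues. By \eqref{eq:N}, it has at most $\#\{i\in U:m_i-\mu<x\}$. So, in increasing order, each $\mu+\nu_i$ with $i\in U$ is at least the corresponding $m_i$.
\end{proof}

Let $W$ have columns $\e_i$, $i\in U$, and let $\Phi$ be a product of length $T$. By \eqref{eq:cone}, the lemma applies at every step. Hence $\norm\Phi_2^{2d}\ge\det(W^\top\Phi^\top J\Phi W)\ge\gamma^{2dT}$, and so $\check\rho(\E)\ge\gamma$.

\subsection{The upper bound}

Let $k=n-d$ be the last agent of $S$. Isolate the agents $i<k$ forever. They have $|m_i|\le\mu\le\gamma$, so we may work on $\{k\}\cup U$ alone. Write $\wedge^rH$ for the matrix of $r\times r$ minors of $H$, and $\e_F$ for the basis vector indexed by a set $F$ of $r$ agents.

\begin{lemma}\label{lem:flip}
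Let $1\le r<d$. For all nonzero $x,y\in\wedge^r\R^{d+1}$ there is a product $H$ with $y^\top(\wedge^rH)x=0$.
\end{lemma}

\begin{proof}
Let $j=n-r+1\ge k+2$ and $F=\{j,\dots,n\}$.

First, there is a product $H_1$ with $\e_F^\top(\wedge^rH_1)x\ne0$. Among all vectors $(\wedge^rH)x$ and their nonzero coordinates $F_1$, choose one with $|F_1\cap F|$ maximal. Suppose that $F_1\ne F$. Pick $l\in F\setminus F_1$ and $i\in F_1\setminus F$, with $i=k$ if $k\in F_1$. The coordinate $F_2=(F_1\setminus\{i\})\cup\{l\}$ is zero by maximality. After the step $M_{il}(1)$, it equals the old $F_1$ coordinate times $\pm\prod_{h\in F_1\setminus\{i\}}m_h\ne0$, a contradiction. By transposition, there is also a product $H_2$ with $y^\top(\wedge^rH_2)\e_F\ne0$.

Next, $m_j<\lambda(\eps_{j-1},\eps_{j-2})$. This is clear if $\eps_j=\eps_{j-1}$, and otherwise $\eps_j>R$ and $j$ is covered. Lemma~\ref{lem:rescue} therefore gives a product $H_-$ whose principal minor on $F$ is negative. Isolating everybody for the same number of steps gives a product $H_+$ for which this minor is positive.

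Finally, let $M_0$ be the step that joins $k$ to every agent of $F$ with a small weight $\eta>0$, and has no other links. Its $F\times F$ block is $\diag(m_i+\eta)$. By interlacing, its block on $F\cup\{k\}$ has $r$ eigenvalues at least $m_j+\eta$. The remaining eigenvalue of that block lies in $[m_k,m_k+r\eta]$. So for small $\eta$, all but $r$ eigenvalues of $M_0$ have modulus at most $m_j$, and $\wedge^rM_0$ has a simple dominant positive eigenvalue. Since $m_k<m_j$, its unit eigenvector $v$ tends to $\pm\e_F$ as $\eta\to0$.

Fix $\eta$ so small that $v^\top(\wedge^rH_1)x$ and $y^\top(\wedge^rH_2)v$ are nonzero and $\pm v^\top(\wedge^rH_\pm)v>0$. For large $q$, the two products $H=H_2M_0^qH_\pm M_0^qH_1$ have the same length and give opposite signs to $y^\top(\wedge^rH)x$. Connectedness completes the proof.
\end{proof}

\begin{proof}[Proof that $\check\rho(\E)\le\gamma$]
Let $\mathcal K$ be the set of $(c_1,\dots,c_d)\in\R^d$ such that, for every $\eta>0$, some product $\Psi$ of length $T\ge1$ satisfies
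\[
\rho_r:=\rho(\wedge^r\Psi)\le e^{(c_r+\eta)T}\qquad(1\le r\le d).
\]
This set is closed. Isolating everybody gives a point of $\mathcal K$ with $c_d=d\log\gamma$. Put $c_0=0$ and $\rho_0=1$. We claim that for $1\le r<d$, replacing $c_r$ by $(c_{r-1}+c_{r+1})/2$ maps $\mathcal K$ into itself.

Take $\Psi$ as above, with eigenvalues $|z_1|\ge|z_2|\ge\cdots$, so that $\rho_r=|z_1\cdots z_r|$. If $|z_r|=|z_{r+1}|$, then $\rho_r^2=\rho_{r-1}\rho_{r+1}$ and $\Psi$ already satisfies the new bounds. Otherwise $\zeta=z_1\cdots z_r$ is a simple real dominant eigenvalue of $\wedge^r\Psi$, and for $q\ge1$,
\[
(\wedge^r\Psi)^q=\zeta^qxy^\top+Q^q,\qquad\text{where }\ \rho(Q)<|\zeta|\ \text{ and }\ |\zeta|\,\rho(Q)=\rho_{r-1}\rho_{r+1}.
\]
Choose $H$ by Lemma~\ref{lem:flip}. The term in $\zeta^{2q}$ then drops out of $\wedge^r(\Psi^qH\Psi^q)$, so
\[
\limsup_{q\to\infty}\norm{\wedge^r(\Psi^qH\Psi^q)}_2^{1/(2q)}\le\sqrt{\rho_{r-1}\rho_{r+1}} .
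\]
For every other index $s$, the corresponding upper limit is at most $\rho_s$. The length of $\Psi^qH\Psi^q$ is $2qT+O(1)$, so the claim follows.

Performing these replacements cyclically is the Gauss--Seidel iteration for the positive definite system $2c_r-c_{r-1}-c_{r+1}=0$, with $c_0$ and $c_d$ fixed. It converges to $c_r=r\log\gamma$, which therefore lies in $\mathcal K$. The case $r=1$ gives products with $\rho(\Psi)^{1/T}\le\gamma e^\eta$. Taking powers of these shows that $\check\rho(\E)\le\gamma$, and Theorem~\ref{thm:rate} is proved.
\end{proof}

\section{Conclusion}

On time-varying networks with constant learning rates, overlearning has a sharp threshold for every number of agents. Each additional agent raises it by about $3/2$. For undirected networks satisfying (H1) and (H2), the covering property plays the part that condensed anchoring plays for small rates. It leaves no intermediate regime: either some schedule reaches the truth in finite time, or an open cone of initial errors defeats every schedule.

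Two questions remain. We know the largest stabilizable rate for directed schedules, but not the full set of stabilizable rate vectors, because Lemma~\ref{lem:cassini} is silent when several rates cluster just above a gap. We also do not know how long a convergent schedule must be, or how large its transient errors must become, as the largest rate approaches $r_n$.

\small
\begin{thebibliography}{99}

\bibitem{AW} D.~Aeyels and J.~L. Willems. Pole assignment for linear time-invariant systems by periodic memoryless output feedback. \emph{Automatica}, 28:1159--1168, 1992.

\bibitem{BM} J.~Bochi and I.~D. Morris. Continuity properties of the lower spectral radius. \emph{Proc. London Math. Soc.}, 110:477--509, 2015.

\bibitem{BV} J.~Bochi and M.~Viana. The Lyapunov exponents of generic volume-preserving and symplectic maps. \emph{Ann. of Math.}, 161:1423--1485, 2005.

\bibitem{Brauer} A.~Brauer. Limits for the characteristic roots of a matrix. II. \emph{Duke Math. J.}, 14:21--26, 1947.

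\bibitem{DeGroot} M.~H. DeGroot. Reaching a consensus. \emph{J. Amer. Statist. Assoc.}, 69:118--121, 1974.

\bibitem{Gurvits} L.~Gurvits. Stability of discrete linear inclusion. \emph{Linear Algebra Appl.}, 231:47--85, 1995.

\bibitem{HSJ} J.~M. Hendrickx, G.~Shi, and K.~H. Johansson. Finite-time consensus using stochastic matrices with positive diagonals. \emph{IEEE Trans. Automat. Control}, 60:1070--1073, 2015.

\bibitem{Kahan} W.~Kahan. Spectra of nearly Hermitian matrices. \emph{Proc. Amer. Math. Soc.}, 48:11--17, 1975.

\bibitem{NP} Yu.~Nesterov and V.~Yu. Protasov. Optimizing the spectral radius. \emph{SIAM J. Matrix Anal. Appl.}, 34:999--1013, 2013.

\bibitem{Ostrowski} A.~Ostrowski. Sur la d\'etermination des bornes inf\'erieures pour une classe des d\'eterminants. \emph{Bull. Sci. Math.}, 61:19--32, 1937.

\bibitem{PSV} I.~Popescu, J.~Syatriadi, and T.~Vaidya. Anchoring and mixed-norm contractions in averaging-learning dynamics. arXiv:2602.22627, 2026.

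\bibitem{PV23} I.~Popescu and T.~Vaidya. Averaging plus learning models and their asymptotics. \emph{Proc. R. Soc. A}, 479:20220681, 2023.

\bibitem{TB} J.~N. Tsitsiklis and V.~D. Blondel. The Lyapunov exponent and joint spectral radius of pairs of matrices are hard---when not impossible---to compute and to approximate. \emph{Math. Control Signals Systems}, 10:31--40, 1997.

\bibitem{Woj} M.~P. Wojtkowski. Monotonicity, $J$-algebra of Potapov and Lyapunov exponents. In \emph{Smooth Ergodic Theory and Its Applications}, Proc. Sympos. Pure Math. 69, pages 499--521. Amer. Math. Soc., 2001.

\end{thebibliography}

\end{document}
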